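# Tight Approximation of Cost-Effectiveness in the Threshold Influence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-effectiveness maximization in the threshold influence model of Miyauchi, Iwamasa, Fukunaga, and Kakimura. For general monotone influence, the best known approximation factor is $\gamma$, the maximum number of channels that reach a customer. We give a randomized algorithm with factor $(1+o(1))\gamma/\ln\gamma$ as $\gamma\to\infty$, using an almost linear number of function evaluations. When customers count the chosen channels and costs are uniform, a factor $p$ was known, where $p-1$ is the largest number of channels that a customer can do without. We obtain $(1+o(1))\ln p$ as $p\to\infty$, even for arbitrary costs and linear influence. Assuming the Unique Games Conjecture, both factors are optimal, including the leading constant. Without the conjecture, we show that the general problem is NP-hard to approximate within $\Omega(\gamma/\ln\gamma)$.

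## 1. Introduction

A customer often responds to a campaign only after meeting it through a sufficient combination of channels. Miyauchi et al. (2015) modeled this behavior on a bipartite graph of channels (*sources*) and customers (*targets*). Each target has a monotone influence function, and is won when this function reaches a threshold. They asked for a set of sources with the largest *cost-effectiveness*, which is the weight of the targets won per unit of cost.

Their main guarantee (Theorem 4 of their paper) is that greedy deletion gives a $\gamma$-approximation, where $\gamma$ is the maximum degree of a target. For unit costs and cardinality thresholds, they also obtained a $p$-approximation by linear programming (their Theorem 5). Here $p$ is the maximum, over targets, of the degree minus the threshold plus one. They showed that the problem is NP-hard, but gave no lower bound on either factor.

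### 1.1. Our Contribution

We improve both guarantees and prove lower bounds. Let $m$ be the number of edges, and let $\beta$ be the time to evaluate an influence function.

1. For general monotone influence, we obtain the factor $(1+o(1))\gamma/\ln\gamma$ in randomized time $\tilde O((\beta+\gamma)m)$ (Theorem 2).

2. For explicitly given linear influence and arbitrary costs, we obtain the factor $(1+o(1))\ln p$ in randomized time $\tilde O(\gamma m)$ (Theorem 3). This case includes the source-side and target-side models with thresholds.

3. For every large fixed $\gamma$, the general problem is NP-hard to approximate within $\Omega(\gamma/\ln\gamma)$ (Theorem 4).

4. Assuming the Unique Games Conjecture, the leading constants in the first two results are optimal, even for unit costs (Theorem 5).

We first explain the algorithms. Both maintain a positive vector on the sources and use it to give each source a random lifetime. The sources alive at a common time form a candidate solution. Each target also quotes prices for its neighbors, and these prices drive a multiplicative update of the vector.

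For general influence, the main step is to find good prices from a few evaluations. A target charges a small amount to every neighbor, and a large amount to the one whose expiry ends its influence. We show that an influencing set that pays little of the first charge is likely enough to pay the second. For linear influence, we use knapsack-cover prices and heavy-tailed lifetimes.

The improvements are asymptotic. For small $\gamma$ or $p$ the earlier factors can be better, and for $p=1$ the earlier LP algorithm is exact in its setting. Our general running time is within polylogarithmic factors of the bound for greedy deletion when $\beta=\Omega(\gamma)$.

### 1.2. Related Work

Zhou et al. (2022) studied densest subhypergraphs in which partly covered hyperedges earn rewards, and solved the convex case exactly. For arbitrary monotone rewards, Bengali et al. (2025) gave two $k$-approximation algorithms, where $k$ is the maximum hyperedge size. To our knowledge this was the best factor in terms of $k$. We reduce it to $(1+o(1))\ln k$.

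Shi et al. (2018) studied cardinality thresholds with unit target weights under the name *minimum density sub-collection*. Their factor is $O(\theta_{\max}\log^2|T|)$, where $T$ is the target set and $\theta_{\max}$ is the largest threshold. Ours is $O(\log|T|)$ whenever $p$ is polynomial in $|T|$.

We use several existing techniques. Multiplicative updates are standard for packing and covering (Garg & Könemann, 2007) and for density problems (Chekuri et al., 2022). Exponential clocks were used for rounding by Buchbinder et al. (2013). Knapsack-cover inequalities come from Carr et al. (2000), and Bansal et al. (2010) rounded them at many scales for generalized min-sum set cover. The martingale in Lemma 4 is of the kind used to prove ballot theorems.

Our unconditional lower bound rests on Chan (2016). The sharp lower bounds follow the reduction scheme of Khot et al. (2007), with two tests designed for this problem. A recent preprint (OpenAI, 2026) announces a proof of the Unique Games Conjecture of Khot (2002). We keep the conjecture as an explicit hypothesis.

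### 1.3. Preliminaries

Let $G=(S,T;E)$ be a bipartite graph without isolated nodes, and put $n=|S|$ and $m=|E|$. The neighborhood of $t\in T$ is $\Gamma(t)$. We set $\gamma_t=|\Gamma(t)|$ and $\gamma=\max_t\gamma_t$. We write $a(X)=\sum_{s\in X}a_s$ for a vector $a$, and $z_+=\max\{z,0\}$.

The notation $\tilde O$ hides factors polylogarithmic in $m$. In running times, arithmetic operations, logarithms, exponentials, and uniform random draws have unit cost. Our randomized algorithms succeed with probability at least $2/3$, which repetition can amplify.

## 2. Problem Definition

Each source $s$ has a cost $c_s>0$. Each target $t$ has a weight $w_t>0$, a threshold $\theta_t>0$, and a monotone function $f_t:2^{\Gamma(t)}\to\mathbb R_+$ with $f_t(\emptyset)=0$. A set $X\subseteq S$ *influences* $t$ if $f_t(X\cap\Gamma(t))\ge\theta_t$. We may assume that $S$ influences every target.

Let $f(X)$ be the total weight influenced by $X$. The *cost-effective general-thresholds coverage problem* asks for a nonempty $X$ maximizing
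$$d(X)=f(X)/c(X).$$
We denote the maximum by $\mathrm{OPT}$. A set is $\alpha$-approximate if $d(X)\ge \mathrm{OPT}/\alpha$.

Define
$$p_t=\gamma_t+1-\min\{|X|:X\text{ influences }t\},\qquad p=\max_tp_t\le\gamma .$$
Every set of $p$ neighbors of $t$ meets every set that influences $t$.

**Example 1** (Cardinality thresholds)**.** Let $f_t(X)=|X|$ and let $\theta_t$ be an integer. Then $p_t=\gamma_t-\theta_t+1$, as in Miyauchi et al. (2015). Any $f_t$ that depends only on $|X|$, as in the target-side model, gives a threshold of this kind.

**Example 2** (Linear thresholds)**.** Let $f_t(X)=\sum_{s\in X}a_{t,s}$ for given numbers $a_{t,s}\ge0$. The source-side condition $1-\prod_{s\in X}(1-q_s)\ge\theta_t$, with $q_s,\theta_t<1$, takes this form after taking logarithms.

**Example 3** (Partial hyperedge rewards)**.** Bengali et al. (2025) maximize $\sum_e r_e(|e\cap X|)/|X|$ over a hypergraph, where each $r_e$ is nondecreasing and $r_e(0)=0$. For each positive increment $r_e(i)-r_e(i-1)$, create a target with that weight, neighborhood $e$, and cardinality threshold $i$. This preserves the objective, and $p$ is at most the maximum hyperedge size.

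## 3. Cost-Effectiveness Maximization

### 3.1. Approximation from Prices

Let $\mathcal A$ be an upward-closed family on a ground set $\Gamma$, with $\Gamma\in\mathcal A$ and $\emptyset\notin\mathcal A$. Let $\xi$ be a positive random variable with mean $\mu$. Given $x\in\mathbb R_{>0}^\Gamma$, give each element the *lifetime* $Z_s=x_s\xi_s$, where the $\xi_s$ are independent copies of $\xi$. The lifetime of the family and its mean are
$$\tau=\max_{A\in\mathcal A}\min_{s\in A}Z_s,\qquad \Phi(x)=\mathbb E\tau .$$
Thus $\{s:Z_s>r\}\in\mathcal A$ exactly when $r<\tau$. We can find $\tau$ by sorting and binary search. The function $\Phi$ is nondecreasing in $x$.

An *$(\alpha,\kappa)$-pricing rule* for $\mathcal A$ and $\xi$ takes any such $x$ and draws a vector $\pi\in[0,\alpha]^\Gamma$. We require, for every $x$:

- **(P1)** $\mathbb E\,\pi(A)\ge1$ for all $A\in\mathcal A$;
- **(P2)** $\mu\,\mathbb E\langle x,\pi\rangle\le\alpha\,\Phi(x)$;
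- **(P3)** $\mathbb E\tau^2\le\kappa\,\Phi(x)^2$.

We now turn pricing rules into an algorithm. Fix $\varepsilon\in(0,1/10]$ and a desired cost-effectiveness $\lambda>0$.

To keep the updates small, we first set aside the cheap neighbors of each target:
$$C_t=\{s\in\Gamma(t):\lambda c_s\le\varepsilon w_t/\gamma_t\}.$$
Note that $c(C_t)\le\varepsilon w_t/\lambda$. If some $C_t$ influences $t$, then $d(C_t)\ge\lambda$ and we are done. Otherwise, define the *residual families*
$$\mathcal A_t=\{A\subseteq\Gamma(t)\setminus C_t: A\cup C_t\text{ influences }t\}.$$
Let $f'(X)$ be the total weight of the targets $t$ influenced by $X\cup C_t$. Let $X^+$ be the union of $X$ and the sets $C_t$ of these targets. Then
$$f(X^+)\ge f'(X),\qquad c(X^+)\le c(X)+\varepsilon f'(X)/\lambda. \tag{1}$$

Suppose that every $\mathcal A_t$ has an $(\alpha,\kappa)$-pricing rule for a common $\xi$. Write $\tau_t$, $\Phi_t$, and $\pi_t$ for its lifetime, mean lifetime, and prices. Prices are zero outside $\Gamma(t)\setminus C_t$. For $x\in\mathbb R^S_{>0}$, put
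$$V(x)=\sum_tw_t\Phi_t(x),\qquad \Psi(x)=\sum_sc_sx_s .$$

A *sweep* at $x$ draws all lifetimes $Z_s$. Among the nonempty sets $X(r)=\{s:Z_s>r\}$, it chooses one maximizing $f'/c$, and it records $X(r)^+$. This takes $\tilde O(m+\beta|T|)$ time. The procedure Round$(x)$ performs $\lceil3\kappa/\varepsilon^2\rceil$ independent sweeps.

**Algorithm 1** PriceAndRound$(\lambda)$

1. If some $C_t$ influences $t$, return $C_t$.
2. Set $x_s\leftarrow1/c_s$, $N\leftarrow\lceil m\varepsilon^{-3}\ln(8n)\rceil$, and $\Psi_{\max}\leftarrow8n\exp(\varepsilon^2N/m)$.
3. Repeat $N$ times, stopping early once $\Psi(x)>\Psi_{\max}$:
   - Choose $t$ with probability $\gamma_t/m$, and draw $\pi_t$ at $x$.
   - Put $u_s=\dfrac{\varepsilon^2w_t\pi_{t,s}}{\alpha\lambda\gamma_tc_s}$ and $x'_s=(1+u_s)x_s$.
   - If $\lfloor\log_{1+\varepsilon}\Psi(x')\rfloor>\lfloor\log_{1+\varepsilon}\Psi(x)\rfloor$, call Round$(x)$.
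   - Set $x\leftarrow x'$.
4. Call Round$(x)$, and return the best recorded set.

**Lemma 1.** *If $V(x)\ge(1-\varepsilon)\lambda\mu\Psi(x)$, then with probability at least $1-e^{-3}$, Round$(x)$ records a set of cost-effectiveness at least $(1-\varepsilon)^3\lambda$.*

*Proof.* For one sweep, let
$$I=\int_0^\infty f'(X(r))\,dr=\sum_tw_t\tau_t,\qquad J=\int_0^\infty c(X(r))\,dr=\sum_sc_sZ_s .$$
We have $\mathbb EI=V(x)$ and $\mathbb EJ=\mu\Psi(x)$. Hence $D=I-(1-\varepsilon)^2\lambda J$ has mean at least $\varepsilon V(x)$. By (P3) and the triangle inequality, $\|I\|_2\le\sqrt\kappa\,V(x)$. Cauchy–Schwarz gives
$$\varepsilon V(x)\le\mathbb E[I\,\mathbf 1_{D>0}]\le V(x)\sqrt{\kappa\Pr[D>0]} ,$$
so $\Pr[D>0]\ge\varepsilon^2/\kappa$.

If $D>0$, some $X(r)$ satisfies $f'(X(r))>(1-\varepsilon)^2\lambda\, c(X(r))$. This set is nonempty because $f'(\emptyset)=0$. By (1), the recorded set has cost-effectiveness at least $(1-\varepsilon)^2\lambda/(1+\varepsilon)\ge(1-\varepsilon)^3\lambda$. The probability that all sweeps fail is at most $e^{-3}$. ∎

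**Lemma 2.** *If $\lambda\le(1-2\varepsilon)\mathrm{OPT}/\alpha$, then with probability at least $2/3$, Algorithm 1 returns a set of cost-effectiveness at least $(1-\varepsilon)^3\lambda$.*

*Proof.* Assume that Step 1 does not return. Call $x$ *good* if $V(x)\ge\lambda\mu\Psi(x)$. We first ignore early stopping and show that a good iterate is likely to appear.

Let $X^*$ be optimal, and define
$$Y(x)=\Psi(x)\prod_{s\in X^*}(c_sx_s)^{-c_s/c(X^*)} .$$
Initially $Y=n$. We always have $Y\ge1$, since $c_sx_s\le\Psi(x)$.

Consider one update from an iterate $x$ that is not good. The definition of $C_t$ and the bound $\pi_{t,s}\le\alpha$ give $u_s\le\varepsilon$. Put
$$a=\sum_s\frac{c_sx_su_s}{\Psi(x)},\qquad b=\sum_{s\in X^*}\frac{c_su_s}{c(X^*)} .$$
By (P2) and (P1), respectively,
$$\mathbb Ea=\frac{\varepsilon^2\sum_tw_t\mathbb E\langle x,\pi_t\rangle}{\alpha\lambda m\Psi(x)}\le\frac{\varepsilon^2}{m},$$
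$$\mathbb Eb=\frac{\varepsilon^2\sum_tw_t\mathbb E\pi_t(X^*)}{\alpha\lambda m\,c(X^*)}\ge\frac{\varepsilon^2\,\mathrm{OPT}}{\alpha\lambda m}\ge\frac{\varepsilon^2}{(1-2\varepsilon)m}.$$
We have $1/(1+u_s)\le1-(1-\varepsilon)u_s$. The weighted AM–GM inequality therefore yields
$$\frac{Y(x')}{Y(x)}\le(1+a)\bigl(1-(1-\varepsilon)b\bigr)\le1+a-(1-\varepsilon)b .$$
Since $(1-\varepsilon)/(1-2\varepsilon)\ge1+\varepsilon$, the right side has mean at most $1-\varepsilon^3/m$. As $Y\ge1$, the probability that none of the first $N$ iterates is good is at most $n(1-\varepsilon^3/m)^N\le1/8$.

Now stop the process at the first good iterate, or after $N$ updates if there is none. By the bound on $\mathbb Ea$, the final value of $\Psi$ has mean at most $n(1+\varepsilon^2/m)^N\le\Psi_{\max}/8$. By Markov's inequality, with probability at least $3/4$ a good iterate $x$ appears with $\Psi(x)\le\Psi_{\max}$. Since $\Psi$ never decreases, the actual algorithm reaches this iterate.

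Let $\hat x$ be the last iterate with the same value of $\lfloor\log_{1+\varepsilon}\Psi\rfloor$ as $x$. The algorithm calls Round$(\hat x)$. We have $\hat x\ge x$ and $\Psi(\hat x)\le(1+\varepsilon)\Psi(x)$, so $V(\hat x)\ge(1-\varepsilon)\lambda\mu\Psi(\hat x)$. Lemma 1 applies, and $\frac34(1-e^{-3})>\frac23$. ∎

**Theorem 1.** *Suppose that all residual families have $(\alpha,\kappa)$-pricing rules for a common $\xi$, and that drawing prices takes time $P\ge\gamma$. For $\varepsilon\in(0,1/10]$, there is a randomized $\alpha/(1-6\varepsilon)$-approximation algorithm that uses $\tilde O(\kappa\varepsilon^{-5})$ sweeps and $\tilde O((P+\beta)m\varepsilon^{-4})$ further time.*

*Proof.* By Theorem 4 of Miyauchi et al. (2015), we can find $\lambda_0$ with $\lambda_0\le\mathrm{OPT}\le\gamma\lambda_0$ in $O(n\log n+|T|+\beta m)$ time. Run Algorithm 1 with $\lambda=(1-2\varepsilon)(1+\varepsilon)^j\lambda_0/\alpha$ for all integers $0\le j\le\log_{1+\varepsilon}\gamma$, and return the best output.

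Apply Lemma 2 to the largest $j$ with $(1+\varepsilon)^j\lambda_0\le\mathrm{OPT}$. With probability at least $2/3$, the output has value at least
$$(1-\varepsilon)^4(1-2\varepsilon)\,\mathrm{OPT}/\alpha\ge(1-6\varepsilon)\,\mathrm{OPT}/\alpha .$$
Each run makes at most $N$ updates, each changing at most $\gamma$ coordinates. It calls Round $O(\varepsilon^{-1}\ln(\Psi_{\max}/n))=\tilde O(\varepsilon^{-2})$ times. The stated bounds follow. ∎

### 3.2. General Thresholds

Let $\delta>0$ and take $\xi=\delta+W$, where $W$ is exponential with mean one. Almost surely, a unique element $s^*$ satisfies $Z_{s^*}=\tau$. We call it the *pivot*. The following inequality holds for every family $\mathcal A$ and every $x$ as in Section 3.1.

**Lemma 3.** *Let $A\in\mathcal A$ and $\Lambda=\sum_{s\in A}1/x_s$. For every $L>0$,*
$$\Pr[s^*\in A]\ \ge\ \frac{e^{-L}}{L+1}\,\Pr[\Lambda\tau<L].$$

*Proof.* Write $\xi_s=\delta+W_s$. Replace $W_s$ by an independent copy $W'_s$ for every $s\in A$, and let $\tau'$ be the resulting lifetime. We bound $\Delta=\mathbb E(\ln\tau'-\ln\tau)_+$ from both sides.

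For the upper bound, fix $s$ and all variables other than $W_s$. Let $\varphi(u)$ be the value of $\ln\tau$ when $W_s=u$. It has the form
$$\varphi(u)=\ln\max\{z_0,\min\{x_s(\delta+u),z_1\}\},$$
with $0\le z_0\le z_1\le\infty$. So $\varphi$ is nondecreasing and Lipschitz. Almost everywhere, $\varphi'(u)$ equals $1/(\delta+u)$ if $s$ is the pivot, and zero otherwise. Since $1-e^{-u}\le\delta+u$,
$$\mathbb E\bigl(\varphi(W'_s)-\varphi(W_s)\bigr)_+=\int_0^\infty\varphi'(u)(1-e^{-u})e^{-u}\,du\le\Pr_{W_s}[s^*=s].$$
Now replace the variables of $A$ one at a time. Each intermediate vector has the original distribution, and $(\cdot)_+$ is subadditive. Hence $\Delta\le\Pr[s^*\in A]$.

For the lower bound, $A\in\mathcal A$ implies $\tau'\ge\min_{s\in A}x_sW'_s$. This minimum equals $W/\Lambda$ for a mean-one exponential variable $W$ independent of $\tau$. Thus
$$\Delta\ge\Pr[\Lambda\tau<L]\cdot\mathbb E\bigl(\ln(W/L)\bigr)_+ .$$
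Finally, by Jensen's inequality,
$$\mathbb E\bigl(\ln(W/L)\bigr)_+=\int_L^\infty\frac{e^{-u}}u\,du=e^{-L}\,\mathbb E\frac1{L+W}\ge\frac{e^{-L}}{L+1}.\qquad∎$$

**Theorem 2.** *For $\gamma\ge3$, the cost-effective general-thresholds coverage problem has a randomized approximation algorithm with factor*
$$\Bigl(1+O\Bigl(\frac{\ln\ln\gamma}{\ln\gamma}\Bigr)\Bigr)\frac{\gamma}{\ln\gamma}.$$
*It makes $\tilde O(m)$ evaluations of the functions $f_t$ and runs in $\tilde O((\beta+\gamma)m)$ time.*

*Proof.* Greedy deletion handles bounded $\gamma$, so let $\gamma$ be large. Set
$$\delta=1/\ln\gamma,\qquad L=\ln\gamma-4\ln\ln\gamma,\qquad M=(L+1)e^L\le\gamma/\ln^3\gamma .$$
The pricing rule draws lifetimes, computes $\tau$ and $s^*$, and returns
$$\pi_s=\min\Bigl\{1,\frac{\tau}{Lx_s}\Bigr\}+M\,\mathbf 1_{s=s^*}.$$

Fix $A\in\mathcal A$. When $\Lambda\tau\ge L$, the first terms sum to at least one over $A$. Lemma 3 gives
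$$\mathbb E\pi(A)\ge\Pr[\Lambda\tau\ge L]+M\Pr[s^*\in A]\ge1,$$
which is (P1).

Since $\tau=Z_{s^*}\ge\delta x_{s^*}$, we have $\langle x,\pi\rangle\le(\gamma/L+M/\delta)\tau$. Thus (P2) holds with
$$\alpha=(1+\delta)\Bigl(\frac\gamma L+\frac M\delta\Bigr)=\Bigl(1+O\Bigl(\frac{\ln\ln\gamma}{\ln\gamma}\Bigr)\Bigr)\frac{\gamma}{\ln\gamma}.$$
Also $\pi_s\le1+M\le\alpha$.

For (P3), let $h=\max_{A\in\mathcal A}\min_{s\in A}x_s$. Then $\delta h\le\tau\le h(\delta+\max_sW_s)$. The maximum of at most $\gamma$ mean-one exponential variables has second moment $O(\ln^2\gamma)$. So we can take $\kappa=O(\ln^4\gamma)$.

Drawing prices takes $O(\log\gamma)$ evaluations and $O(\gamma\log\gamma)$ other operations. Apply Theorem 1 with $\varepsilon=1/(10\ln\gamma)$. ∎

### 3.3. Linear Thresholds

For linear influence, each residual family has the form $\mathcal A=\{A\subseteq\Gamma:a(A)\ge\theta\}$, with $a\ge0$ and $\theta>0$. Any $p$ elements of $\Gamma$ meet every member of $\mathcal A$.

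Order $\Gamma$ by nonincreasing $x_s$. For each prefix $H\notin\mathcal A$, including the empty one, define the knapsack-cover prices
$$\pi^H_s=\min\Bigl\{1,\frac{a_s}{\theta-a(H)}\Bigr\}\quad(s\notin H),\qquad \pi^H_s=0\quad(s\in H).$$
For every $A\subseteq\Gamma$,
$$H\cup A\in\mathcal A\iff\pi^H(A)\ge1. \tag{2}$$
Our rule returns a vector $\pi^H$ minimizing $\langle x,\pi^H\rangle$. Let $y>0$ be this minimum.

For a parameter $k\ge4$, take
$$\xi=\min\{\max\{1/U,\,k^2\},\,k^2p\},$$
where $U$ is uniform on $(0,1)$. Its mean is $\mu=k^2+\ln p$.

**Lemma 4.** *For this choice of $\xi$, we have $\Phi(x)\ge(1-3/k)\,y$.*

*Proof.* Scale $x$ so that $y=1$. Let $H=\{s:x_s\ge1/k\}$. Every element of $H$ has lifetime at least $k$. If $H\in\mathcal A$, then $\tau\ge k$ and we are done. Otherwise put $b=\pi^H$, so that $\langle x,b\rangle\ge1$.

Fewer than $p$ elements have $x_s<1/(kp)$. If not, deleting the last $p$ elements would leave a prefix $H'\notin\mathcal A$ with $\langle x,\pi^{H'}\rangle<1/k<y$. Consequently, the set
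$$B=\{s:1/(kp)\le x_s<1/k\}$$
satisfies $\sum_{s\in B}b_sx_s\ge1-1/k$. Choose $0<x'_s\le x_s$ for $s\in B$ with $\sum_{s\in B}b_sx'_s=1-1/k$.

For $s\in B$, let $Z'_s=x'_s/U_s$, where $U_s$ is the variable defining $\xi_s$. Since $x_sk^2p\ge k$, we have $Z_s\ge\min\{Z'_s,k\}$. For $0\le r\le k$, define
$$Q(r)=\sum_{s\in B}b_s\mathbf 1_{Z'_s>r},\qquad M(r)=\sum_{s\in B}b_s\max\{r,x'_s\}\mathbf 1_{Z'_s>r}.$$
The term of $s$ in $M(r)$ equals $b_sx'_s\mathbf 1_{Z'_s>r}/\Pr[Z'_s>r]$. So $M$ is a bounded right-continuous martingale for the filtration generated by these indicators, and $M(0)=1-1/k$.

Let $R$ be the first time at which $Q(r)<1$, or $k$ if there is none. By (2), the set $\{s:Z_s>r\}$ belongs to $\mathcal A$ for all $r<R$. Hence $\tau\ge R$.

If $R<k$, then $Q(R)<1$, so $M(R)\le R+1/k$. If $R=k$, then $M(R)=kQ(k)\le R+k(Q(k)-1)_+$. Optional stopping gives
$$1-1/k=\mathbb EM(R)\le\mathbb ER+1/k+k\,\mathbb E(Q(k)-1)_+ . \tag{3}$$

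For numbers $v_i\in[0,1]$, we have $\sum_iv_i-1\le\sum_{i<j}v_iv_j$. Indeed, the inequality is multilinear and holds at all 0–1 points. By independence,
$$\mathbb E(Q(k)-1)_+\le\tfrac12\bigl(\mathbb EQ(k)\bigr)^2\le\frac1{2k^2}.$$
Substituting into (3) gives $\mathbb ER\ge1-3/k$. ∎

**Theorem 3.** *For explicitly given linear thresholds and arbitrary positive costs, there is a randomized approximation algorithm with factor $\ln p+O(1+(\ln p)^{2/3})$ and running time $\tilde O(\gamma m)$.*

*Proof.* Take $k=4+(\ln p)^{1/3}$. Property (P1) follows from (2). Lemma 4 gives (P2) with
$$\alpha=\frac{k^2+\ln p}{1-3/k},$$
and all prices are at most $1\le\alpha$. With $h$ as in the proof of Theorem 2, we have $k^2h\le\tau\le k^2ph$. So (P3) holds with $\kappa=p$.

As the prefix $H$ grows, elements outside it reach price one in order of decreasing $a_s$. We maintain $\sum x_s$ over those at price one, and $\sum a_sx_s$ over the others. This computes all values $\langle x,\pi^H\rangle$ in $\tilde O(\gamma)$ time. Evaluating $f_t$ takes $O(\gamma_t)$ time, so a sweep takes $\tilde O(m)$ time. Apply Theorem 1 with $\varepsilon=1/(10k)$. ∎

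## 4. Hardness of Approximation

In this section, $\gamma$ is a large fixed upper bound on the target degrees. Each reduction first bounds $f(X)$ by a multiple of $c(X)$ plus an additive error. We then add *key* sources, whose cost every useful solution must pay. This cost absorbs the error.

### 4.1. An Unconditional Bound

We use the main theorem of Chan (2016). Let $\mathbb G$ be a finite abelian group and let $k\ge3$. Let $\mathcal C$ be a proper subgroup of $\mathbb G^k$ that projects onto $\mathbb G^2$ in every pair of coordinates. Consider constraints that each require a $k$-tuple of variables to lie in a given coset of $\mathcal C$. For every small $\zeta>0$, it is NP-hard to distinguish the following cases:

- some assignment satisfies at least a $1-\zeta$ fraction of the constraints;
- every assignment satisfies at most a $|\mathcal C|/|\mathbb G|^k+\zeta$ fraction.

**Theorem 4.** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $\gamma$, the general problem is NP-hard to approximate within $c_0\gamma/\ln\gamma$.*

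*Proof.* Take the largest $k$ with $k2^k+1\le\gamma$, and put $R=2^k=\Omega(\gamma/\ln\gamma)$. Let $\mathcal C$ consist of the evaluations of all affine functions over $\mathbb F_R$ at $k$ fixed distinct points. Chan's theorem applies, with $|\mathcal C|=R^2$.

Create a source $(v,a)$ for each variable $v$ and value $a$. Its cost is the fraction of all variable occurrences that belong to $v$. A set $X$ thus gives each variable a list of values. Create one target for each constraint, with equal weights summing to one. It is influenced if the lists contain an assignment satisfying the constraint. In the first case, some $X$ has $c(X)=1$ and $f(X)\ge1-\zeta$.

Consider the second case and any $X$. The average list size within a constraint has mean $c(X)$ over all constraints. Hence the constraints where this average exceeds $R/8$ have weight at most $8c(X)/R$.

Choose a random value from each nonempty list. By AM–GM, each remaining influenced constraint is satisfied with probability at least $(8/R)^k$. For small enough $\zeta$, these constraints therefore have weight at most $(R/8)^k(R^{2-k}+\zeta)\le2/R$. So
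$$f(X)\le(8/R)\bigl(c(X)+1/4\bigr).$$

Add one key of cost $1/4$ that every target requires. The degrees are at most $kR+1\le\gamma$. Now $\mathrm{OPT}\ge1/2$ in the first case and $\mathrm{OPT}\le8/R$ in the second. ∎

### 4.2. Reduction from Unique Games

A unique game is a bipartite multigraph with a permutation of $[\ell]$ on each edge. A labeling satisfies an edge if the permutation maps the left label to the right label. The Unique Games Conjecture (UGC) states that for every small $\eta_0>0$, there is an $\ell$ for which it is NP-hard to distinguish games of value at least $1-\eta_0$ from games of value at most $\eta_0$. The value is the largest fraction of edges satisfied by a labeling.

A *test* consists of an integer $K\ge2$ and finitely many pairs $(g_i,\nu_i)$. Each $g_i$ is a nonconstant monotone Boolean function. Each $\nu_i$ is a rational distribution on its inputs in which every bit has mean $1/K$. The *completeness* of the test is $C=\sum_i\Pr_{\nu_i}[g_i=1]$.

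Give $\{0,1\}^\ell$ the product measure with bias $1/K$. Let $h:\{0,1\}^\ell\to[0,1]$ have mean $\bar h$. For the pair $i$, draw a matrix with $\ell$ independent columns from $\nu_i$, and call its rows $z^j$. Then draw independent bits $y_j$ with means $h(z^j)$. Define
$$\operatorname{acc}(h)=\sum_i\Pr[g_i(y)=1].$$

Let $\mathcal N_\eta$ be the operator that averages a function over resampling each coordinate independently with probability $\eta$. For $r\in[\ell]$, let $\operatorname{Inf}_r(h)=\mathbb E\operatorname{Var}_{z_r}h$. Call $h$ *$(\eta,\iota)$-flat* if $h=\mathcal N_\eta F$ for a $[0,1]$-valued $F$ and $\operatorname{Inf}_r(h)\le\iota$ for all $r$.

We write $o_\iota(1)$ for an error that tends to zero with $\iota$, uniformly in $\ell$ and $h$, when the test and $\eta$ are fixed. A test is *$\sigma$-sound* if, for each $\eta\in(0,1)$, all $(\eta,\iota)$-flat functions satisfy
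$$\operatorname{acc}(h)\le\sigma\bar h+o_\iota(1).$$

**Lemma 5.** *Assume the UGC. Fix a $\sigma$-sound test and a small $\zeta>0$. For instances in which each target applies some $g_i$ to distinct sources, it is NP-hard to distinguish the following cases:*

1. *some $X$ has $c(X)=1/K$ and $f(X)\ge C-\zeta$;*
2. *every $X$ has $f(X)\le\sigma c(X)+\zeta$.*

*The costs sum to one and have a common denominator that is polynomial in the instance size.*

*Proof.* Choose a rational $\eta$, then $\iota$, then $\eta_0$, each sufficiently small. Take a unique game, and replace each right vertex by a large constant number of copies with the same edges. This does not change its value. For an edge $e$, let $e(z)$ be $z$ with its coordinates moved by the permutation of $e$.

The sources are the pairs $(v,z)$, where $v$ is a right vertex and $z\in\{0,1\}^\ell$. The cost of $(v,z)$ is the fraction of edges at $v$ times the measure of $z$.

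For each $i$, perform the following experiment. Let $u$ be the left end of a random edge. For each input $j$ of $g_i$, independently choose a random edge $e_j=(u,v_j)$ at $u$. Draw the rows $z^j$ as above, and resample each entry with probability $\eta$ to obtain $\tilde z^j$.

Each outcome with distinct $v_j$ becomes a target, weighted by its probability. This target applies $g_i$ to the sources $(v_j,e_j(\tilde z^j))$. With enough copies of the right vertices, the discarded outcomes have probability at most $\eta$. The instance has polynomial size.

Suppose that a labeling satisfies a $1-\eta_0$ fraction of the edges. Let $X$ contain $(v,z)$ when $z$ has a one at the label of $v$. Then $c(X)=1/K$. Except with probability $O(\eta+\eta_0)$, the outcome is kept and $g_i$ receives the matrix column at the label of $u$. The implied constant depends only on the test. Hence $f(X)\ge C-\zeta$.

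Suppose instead that the game has value at most $\eta_0$. For any $X$, define
$$h_v=\mathcal N_\eta\mathbf 1_X(v,\cdot),\qquad h_u(z)=\mathbb E_{e=(u,v)}\,h_v(e(z)).$$
Then $f(X)\le\mathbb E_u\operatorname{acc}(h_u)$ and $\mathbb E_u\bar h_u=c(X)$.

The Fourier expansion gives $\sum_r\operatorname{Inf}_r(h_v)\le\max_jj(1-\eta)^{2j}\le1/\eta$. So at most $2/(\eta\iota)$ coordinates have $\operatorname{Inf}_r(h_v)\ge\iota/2$. Label $v$ by a random such coordinate, if one exists.

If $h_u$ is not flat, label $u$ by a coordinate $r$ with $\operatorname{Inf}_r(h_u)>\iota$. By convexity, on at least an $\iota/2$ fraction of the edges at $u$, the matching coordinate is a candidate label for $v$. Thus
$$\eta_0\ge\Pr[h_u\text{ is not flat}]\cdot\eta\iota^2/4 .$$
It follows that $f(X)\le\sigma c(X)+o_\iota(1)+O(\eta_0/(\eta\iota^2))\le\sigma c(X)+\zeta$. ∎

To prove soundness, we use two published results.

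*Invariance principle* (Mossel, 2010; Isaksson & Mossel, 2012). Fix a distribution $\nu$ on $\{0,1\}^b$ with marginals $1/K$, a degree bound, and a Lipschitz function $\psi:\mathbb R^b\to\mathbb R$. Let $P$ be a multilinear polynomial within the degree bound whose squared coefficients sum to at most one. Evaluate $P$ on each row of a matrix with independent columns from $\nu$, after normalizing the entries to mean zero and variance one. Replacing the columns by Gaussian vectors with the same mean and covariance changes the expectation of $\psi$ of these $b$ values by an amount that tends to zero uniformly with $\max_r\operatorname{Inf}_r(P)$.

*Gaussian hypercontractivity* (Nelson, 1973). For $b\ge2$ and $\rho\in[0,1]$, the Ornstein–Uhlenbeck operator satisfies $\|U_{\sqrt\rho}\,\phi\|_b\le\|\phi\|_{1+(b-1)\rho}$.

**Lemma 6.** *Suppose that $b\ge2$ bits of $\nu_i$ have all pairwise correlation coefficients equal to $\rho\ge0$. For every $(\eta,\iota)$-flat $h$, the corresponding rows satisfy*
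$$\mathbb E\prod_{j=1}^bh(z^j)\le\bar h^{\,b/(1+(b-1)\rho)}+o_\iota(1).$$

*Proof.* Let $P$ be the multilinear expansion of $h$ in the normalized bits, and let $\phi$ be $P$ clipped to $[0,1]$. The part of $P$ above degree $r$ has $L^2$ norm at most $(1-\eta)^r$, on both Boolean and Gaussian inputs. We may therefore truncate $P$ and apply the invariance principle to the clipping function and to the product of $b$ clipped values. This gives
$$\mathbb E\phi(G^1)=\bar h+o_\iota(1),\qquad\mathbb E\prod_jh(z^j)=\mathbb E\prod_j\phi(G^j)+o_\iota(1).$$
Here $G^j=\sqrt\rho\,H^0+\sqrt{1-\rho}\,H^j$ for independent standard Gaussian vectors $H^0,\dots,H^b$. Conditioning on $H^0$ and using $0\le\phi\le1$, we obtain
$$\mathbb E\prod_j\phi(G^j)=\|U_{\sqrt\rho}\,\phi\|_b^b\le\|\phi\|_{1+(b-1)\rho}^b\le(\mathbb E\phi)^{b/(1+(b-1)\rho)}.\qquad∎$$

### 4.3. Sharp Bounds

Both tests combine conditions of many levels of difficulty. A flat function with mean $\bar h$ passes essentially only the levels below $\bar h$. In contrast, every level contributes to the completeness.

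**Lemma 7.** *For every $\varepsilon>0$ and all large $\gamma$, there is a $\sigma$-sound test with $\sigma\ge1$ and $KC/\sigma\ge(1-\varepsilon)\gamma/\ln\gamma$ whose functions have at most $\gamma-1$ inputs.*

*Proof.* Fix a large integer $k$. Put $K=\gamma$ and $D=\lceil\ln^3\gamma\rceil$. For $i=1,\dots,k-1$, define
$$q_i=\frac ik,\qquad b_i=\Bigl\lceil\frac{(1+1/k)\ln\gamma}{\ln(1/q_i)}\Bigr\rceil,\qquad R_i=\Bigl\lfloor\frac{\gamma-1}{b_i}\Bigr\rfloor .$$
For large $\gamma$, we have $b_i\ge3$, $b_i^2\le D$, and $b_iD\le R_i$.

Index the inputs of $g_i$ by $[b_i]\times\mathbb Z_{R_i}$. A *line* is a set $\{(j,a+jr):j\in[b_i]\}$, where $a\in\mathbb Z_{R_i}$ and $r\in\{0,\dots,D-1\}$. There are $R_iD$ lines, and each input lies on $D$ of them. Two inputs share at most one line, because $|(j-j')(r-r')|<R_i$.

Let $g_i=1$ when all bits on some line equal one. Let $\nu_i$ give mass $1/(\gamma D)$ to the indicator vector of each line, and the remaining mass to zero. Every bit has mean $1/\gamma$. As $\gamma\to\infty$,
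$$KC=\sum_iR_i=(1-o(1))\frac{\gamma}{(1+1/k)\ln\gamma}\sum_{i=1}^{k-1}\ln\frac ki .$$
By Stirling's formula, the last sum is $k-O(\ln k)$.

Two bits on a line have correlation $(1/D-1/\gamma)/(1-1/\gamma)\in[0,1/D]$. The exponent in Lemma 6 is therefore at least $b_i(1-b_i/D)\ge b_i-1$. If $\bar h\le q_i$, a union bound over the lines gives
$$\Pr[g_i(y)=1]\le\gamma D\,\bar h\,q_i^{\,b_i-2}+o_\iota(1)\le k^2D\gamma^{-1/k}\,\bar h+o_\iota(1).$$
For large $\gamma$, these indices contribute at most $\bar h+o_\iota(1)$ in total. At most $k\bar h$ indices have $q_i<\bar h$, and each contributes at most one. So the test is $(k+1)$-sound. Taking $k$ large proves the lemma. ∎

**Lemma 8.** *For every rational $\varepsilon\in(0,1/4)$ and all large $N$, there is a $\sigma$-sound test with $\sigma\ge1$ and $KC/\sigma\ge(1-O(\varepsilon))\ln N$ whose functions are cardinality thresholds on $N$ inputs.*

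*Proof.* Put $K=N$. For each integer $i\in[N^\varepsilon,N^{1-\varepsilon}]$, let $g_i=1$ when at least $i$ bits equal one. Put $q_i=(1+\varepsilon)i/N$, which is at most $1/8$ for large $N$. With probability $1/(Nq_i)$, the distribution $\nu_i$ draws independent bits with mean $q_i$. Otherwise it returns zero.

Every bit has mean $1/N$. By Chebyshev's inequality,
$$C\ge(1-o(1))\sum_i\frac1{(1+\varepsilon)i}\ge(1-O(\varepsilon))\ln N .$$

Two bits have correlation $(q_i-1/N)/(1-1/N)\in[0,q_i]$. For flat $h$ and $j\ne j'$, Lemma 6 gives
$$\operatorname{Cov}(y_j,y_{j'})\le\bar h^{\,2-2q_i}-\bar h^2+o_\iota(1)\le4q_i\bar h^{3/2}+o_\iota(1).$$
The second inequality uses $1-\bar h^{2q_i}\le2q_i\ln(1/\bar h)$ and $\bar h^{1/4}\ln(1/\bar h)\le2$.

Suppose that $i>(1+\varepsilon)N\bar h$. Then $\bar h\le N^{-\varepsilon}$ and $i-N\bar h\ge\varepsilon i/2$. The sum $\sum_jy_j$ has mean $N\bar h$ and variance at most $N\bar h(1+8iN^{-\varepsilon/2})+o_\iota(1)$. Chebyshev's inequality yields
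$$\Pr[g_i(y)=1]\le\frac{4N\bar h}{\varepsilon^2}\Bigl(\frac1{i^2}+\frac{8N^{-\varepsilon/2}}i\Bigr)+o_\iota(1).$$
For large $N$, these bounds sum to at most $\varepsilon N\bar h+o_\iota(1)$. There are at most $(1+\varepsilon)N\bar h$ other indices. So the test is $(1+2\varepsilon)N$-sound. ∎

**Theorem 5.** *Assume the UGC. For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $\gamma$, the following hold even with unit costs.*

1. *The general problem is NP-hard to approximate within $(1-\varepsilon)\gamma/\ln\gamma$.*
2. *The problem with cardinality thresholds is NP-hard to approximate within $(1-\varepsilon)\ln\gamma$.*

*Proof.* Let $\zeta>0$ be a small rational. For the first claim, apply Lemma 5 to the test of Lemma 7. Add one key of cost $\zeta$ that every target requires.

For the second claim, apply Lemma 5 to the test of Lemma 8 with $N=\lfloor\gamma/3\rfloor$. Add $2N$ keys of cost $\zeta/N$ each, adjacent to every target, and raise each threshold by $2N$. An influenced target must still meet its old threshold on its old neighbors. It also needs at least $N$ keys.

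In both constructions, the degrees are at most $\gamma$. The keys cost at most $2\zeta$ in total, and a set that influences any target spends at least $\zeta$ on them. Since $\sigma\ge1$, the two cases of Lemma 5 become
$$\mathrm{OPT}\ge\frac{C-\zeta}{1/K+2\zeta}\qquad\text{and}\qquad\mathrm{OPT}\le\sigma .$$
The gap tends to $KC/\sigma$ as $\zeta\to0$. Using Lemmas 7 and 8 with a smaller $\varepsilon$ gives the stated factors.

It remains to make the costs uniform. Let $J$ be a polynomially bounded common denominator of the costs. Replace each source $s$ by $Jc_s$ copies of unit cost. Replace each target $t$ by one target for every choice of a copy of each neighbor, and divide $w_t$ equally among them. The size stays polynomial because $\gamma$ is fixed.

Consider a set that contains a fraction $q_s$ of the copies of each $s$. Its influenced weight is $\mathbb Ef(X)$ and its size is $J\,\mathbb Ec(X)$, where $X$ contains each $s$ independently with probability $q_s$. Its cost-effectiveness is thus at most $\mathrm{OPT}/J$. Taking all copies of an optimal set attains this value, so the gap is preserved. ∎

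Since $p\le\gamma$, the second claim shows that the leading term of Theorem 3 is optimal under the UGC. Its instances also have the form of Example 3, which gives the following.

**Corollary 1.** *The densest subhypergraph problem with monotone partial rewards and maximum hyperedge size $k$ has a randomized polynomial-time $(1+o(1))\ln k$-approximation as $k\to\infty$. Assuming the UGC, it is NP-hard to approximate within $(1-\varepsilon)\ln k$ for every $\varepsilon\in(0,1)$ and all large fixed $k$.*

## 5. Conclusion

We improved the approximation factor for cost-effectiveness from $\gamma$ to $(1+o(1))\gamma/\ln\gamma$ for general thresholds. We improved the factor $p$ to $(1+o(1))\ln p$, and extended it to linear thresholds and arbitrary costs. The first bound has the right order unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and both have the right leading constant if the UGC also holds. The best factors for small $\gamma$ and $p$ remain open, and we have not evaluated the algorithms experimentally.
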